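# Long-step properties that no exact reformulation of exponential and entropy constraints can have

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard barriers for the Lorentz and semidefinite cones are 2-regular and 2-normal. The barriers for Geometric Programming and entropy used in the "cone-free" methods of Nemirovski and Tunçel are known to be 6-regular. We prove that for the epigraphs of $e^y$ and $y\ln y$ the constant 2 can be approached but never attained. The value $2+\epsilon$ is achieved with barrier parameter $O(\epsilon^{-2})$. On the other hand, neither epigraph is a projection of an affine section of a finite-dimensional domain with a 2-regular or 2-normal barrier. In particular, the exponential cone has no such representation over a cone with a logarithmically homogeneous barrier of negative curvature. For the $\ell_p$ disc, a 2-regular or 2-normal representation needs parameter $\Omega(\ln p/\ln\ln p)$, while $O(\ln p)$ suffices when $p$ is a power of 2.

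**Key words.** self-concordant barriers, long steps, negative curvature, geometric programming, extended formulations, error bounds

## 1. Introduction

An interior-point treatment of a convex program $\inf\{\langle c,x\rangle: x\in Q\}$ starts with a representation

$$Q=\{x:\ \exists u:\ Ax+Bu+b\in \operatorname{Dom}\Phi\},\tag{1.1}$$

where $\Phi$ is a $\vartheta$-self-concordant barrier ($\vartheta$-s.c.b.) on a finite-dimensional space. The parameter $\vartheta$ governs the worst-case iteration count. Guarantees for long steps depend also on the behaviour of $\Phi''$ outside the Dikin ellipsoid. Nemirovski and Tunçel [10, Section 7.2] consider three properties which control this behaviour:

(a) $\alpha$-regularity;

(b) convexity of the gradient product, for a logarithmically homogeneous barrier (also called *negative curvature*);

(c) $\beta$-normality.

Self-scaled and hyperbolic barriers have all three, with $\alpha=\beta=2$ [13, 6]. The leading applications in [10], Geometric Programming and Entropy Optimization, rest instead on the barriers

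$$\Phi_m(y,s)=-\ln(\ln s-y)-m\ln s,\qquad G_m(y,s)=-\ln(s-y\ln y)-m\ln y\tag{1.2}$$

with $m=1$, which are 6-regular. Since (1.1) leaves much freedom, one may hope that a better barrier, perhaps with many auxiliary variables, puts these problems on an equal footing with semidefinite programming.

Our goal is to show that this is impossible. Call a s.c.b. an *LS-barrier* if it is 2-regular or 2-normal. This includes every barrier with property (b). Call (1.1) an *LS-representation* if $\Phi$ is an LS-barrier. We prove the following.

> **A** (Theorem 6.1). The epigraph of $e^y$, the epigraph of $y\ln y$ and the posynomial constraint set $\{e^{y_1}+e^{y_2}<1\}$ have no LS-representations, whatever the parameter and the number of auxiliary variables.
>
> **B** (Theorem 6.2). For $p\ge16$, every LS-representation of $\{|y_1|^p+|y_2|^p<1\}$ has $\vartheta\ge\Omega(1)\ln p/\ln\ln p$, in every dimension.
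>
> **C** (Proposition 7.1). For every integer $m\geq 1$, the barriers (1.2) are $(2+7/\sqrt m)$-regular and $(2+5/\sqrt m)$-normal.

These statements concern exact representations and the properties of their barriers. They are not lower bounds on iteration counts.

For hyperbolic barriers, **A** is evident, since only semialgebraic sets can be represented. That argument does not extend: LS-barriers represent every bounded piece of the graph of the exponential (Proposition 7.2). The obstruction we find is that the presence of an LS-barrier forces approximate solutions of polynomial size, with an exponent depending on $\vartheta$ alone (Theorem 5.1).

Properties (a) and (c) come from [12] and [9]. Property (b) underlies the superlinear convergence results of Nesterov and Tunçel [14] and the bound $4/3$ on primal-dual scalings of Dahl, Tunçel and Vandenberghe [5]. It is known that, outside symmetric cones, a barrier and its conjugate cannot both have it [14]. We know of no earlier result excluding (a), (b) or (c) for all representations of a set. Existing obstructions to conic representations use algebraic structure [17] or chains of faces [16].

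Our induction is a form of the facial reduction of Borwein and Wolkowicz [4]. It follows the pattern of Sturm's error bound for semidefinite systems [18] and its extensions [8, 7]. The failure of Hölderian error bounds for the exponential cone was shown in [7]. The new ingredient is Proposition 4.1, which derives the estimate for one reduction step from the barrier alone.

Section 2 collects definitions. Section 3 isolates the consequence of the long-step properties that we use. Sections 4 and 5 establish the polynomial bound, and Section 6 proves **A** and **B**. Section 7 treats sharpness and gives two applications.

## 2. Preliminaries on self-concordant barriers

**2.1. Notation.** All spaces are Euclidean, and $O(1)$, $\Omega(1)$ are positive absolute constants. Unless stated otherwise, a *cone* $C$ is nonempty, open, convex and different from the whole space. It may contain lines. We write $x\preceq y$ for $y-x\in\operatorname{cl}C$. The dual cone is $C^*$, and its nonzero elements are positive on $C$. For an open convex set $Q$, put
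$$\operatorname{cone}(Q)=\{(x,\tau):\tau>0,\ x/\tau\in Q\}.$$
Epigraphs are taken open.

**2.2. Long-step properties: definitions.** Let $F$ be a s.c.b. with domain $D$, and let
$$\pi_x(h)=\inf\{1/\mu:\ \mu>0,\ x\pm\mu h\in D\}.$$

(a) $F$ is *$\alpha$-regular* if it is $C^4$ and, for all $x\in D$ and all $h$,
$$|D^4F(x)[h,h,h,h]|\le\alpha(\alpha+1)\,D^2F(x)[h,h]\,\pi_x(h)^2 .$$

(b) A logarithmically homogeneous s.c.b. $H$ on a cone $C$ has *convex gradient product* if $x\mapsto\langle-H'(x),y\rangle$ is convex for every $y\in\operatorname{cl}C$.

(c) $F$ is *$\beta$-normal* if, for $r=\pi_x(z-x)<1$ and all $h$,
$$(1-r)^\beta D^2F(x)[h,h]\le D^2F(z)[h,h]\le(1-r)^{-\beta}D^2F(x)[h,h].$$

Property (b) implies 2-normality [5, Proposition 3.2].

**2.3. Basic properties.** Let $F$ be a $\vartheta$-s.c.b., $\vartheta\ge1$, and let $f(t)=F(x+t(y-x))$ with $x,y\in D$. The first two facts below are in [11]. The third follows from the definitions.

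**SC.I.** For $0\le t<1$ one has $f'(t)\le\vartheta/(1-t)$. Symmetrically, $f'(t)\ge-\vartheta/t$ for $0<t\le 1$.

**SC.II.** The open unit Dikin ellipsoid lies in $D$. Hence $f''(t)\ge(t-t_0)^{-2}$ whenever $x+t_0(y-x)\notin D$.

**SC.III.** Each of (a), (c) is preserved by direct sums and affine substitutions. Property (b) is preserved by direct sums and linear substitutions.

## 3. Depth functions, weights and tangent cones

**3.1. The setup.** The following definition records three properties of $\ln\operatorname{Det}$.

**Definition 3.1.** A *depth function of degree $\nu$* on a cone $C$ is a function $\varphi:C\to\mathbf R$ such that, for all $x\in C$ and $h\in\operatorname{cl}C$:

- **(D1)** $\varphi(\lambda x)=\varphi(x)+\nu\ln\lambda$ for $\lambda>0$;
- **(D2)** $\varphi(x+h)-\varphi(x)\ge\ln\big(\langle s,x+h\rangle/\langle s,x\rangle\big)$ for $0\ne s\in C^*$;
- **(D3)** $\zeta\mapsto\varphi(x+e^\zeta h)$ is convex on $\mathbf R$.

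A cone is a *$\nu$-shadow* if it is a linear image of a cone having a depth function of degree at most $\nu$.

Taking $h=x$ in (D2) gives $\nu\ge1$. By (D1) and (D2), for $x,x'\in C$,

$$x'\preceq\lambda x\ \Longrightarrow\ \varphi(x')\le\varphi(x)+\nu\ln\lambda.\tag{3.1}$$

Suppose that the ball of radius $r$ about $x$ lies in $C$, and that $\|x'-x\|=\eta r$ with $\eta<1$. Then $(1-\eta)x\preceq x'\preceq(1+\eta)x$, so

$$|\varphi(x')-\varphi(x)|\le-\nu\ln(1-\eta).\tag{3.2}$$

*Remark 3.1.* If $H$ is $\vartheta$-logarithmically homogeneous and has property (b), then $-H$ is a depth function of degree $\vartheta$.

Indeed, (D2) follows by integrating
$$\langle-H'(x),h\rangle\ge\|h\|_{H''(x)}\ge\langle s,h\rangle/\langle s,x\rangle,$$
where we used the recession direction inequality [14, Theorem 1] and SC.II. Next, the convex function $\langle -H'(\cdot),h\rangle$ tends to $0$ along every ray with direction in $C$, so it does not increase along such rays. Thus $\langle H''(z)x,h\rangle\ge0$ for $x,z\in C$. This gives (D3), because the second derivative there equals $\langle H''(z)x,e^\zeta h\rangle$ with $z=x+e^\zeta h$.

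**3.2. From barriers to depth functions.**

**Proposition 3.2.** *There is an absolute constant $\kappa$ such that, for every LS-barrier $F$ with parameter $\vartheta$ and domain $D$,*
$$\varphi(x,\tau)=-F(x/\tau)+\nu\ln\tau,\qquad \nu=\kappa\vartheta,$$
*is a depth function on $\operatorname{cone}(D)$. Consequently, if an open set $Q$ has an LS-representation with parameter $\vartheta$, then $\operatorname{cone}(Q)$ is a $\kappa\vartheta$-shadow.*

*Proof.* (D1) is clear. By homogeneity and continuity, it suffices to check (D3) and the infinitesimal form of (D2) for a point $(x,1)$ and a direction $(y,1)$, where $x,y\in D$. Let $f(t)=F(x+t(y-x))$.

(D2): We need $\nu-f'(0)\ge\rho$, where $\rho=\langle s,(y,1)\rangle/\langle s,(x,1)\rangle$. For $\rho\le2$, this follows from SC.I once $\nu\ge\vartheta+2$. For $\rho>2$, the point with parameter $t_0=-1/(\rho-1)$ is outside $D$. By SC.I and SC.II,
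$$-f'(0)=\int_0^{1/2}f''(t)\,dt-f'(\tfrac12)\ge(\rho-1)-2-2\vartheta .$$
Thus $\nu\ge2\vartheta+3$ suffices.

(D3): With $t=e^\zeta/(1+e^\zeta)$, the function in question is $-f(t)+\nu\ln(1+e^\zeta)$. Its derivative in $\zeta$ is $\nu t-t(1-t)f'(t)$. So it is enough to prove

$$\big(t(1-t)f'(t)\big)'\le O(1)\vartheta,\tag{3.3}$$

and by symmetry we may assume $0<t\le\frac12$. Put $g(t)=t^2f''(t)$. We claim that

$$g(\tfrac12)\le O(1)\vartheta,\qquad g'(t)\ge-O(1)\vartheta t^4\quad(0<t\le\tfrac12).\tag{3.4}$$

At the point with parameter $t$ we have $\pi(y-x)\le1/\min(t,1-t)$. By SC.I, $\int_Jf''\le8\vartheta$ for $J=[\frac14,\frac34]$.

If $F$ is 2-normal, then $|f'''|\le2f''/\min(t,1-t)$. Hence $g'\ge0$ on $(0,\frac12]$. Also $\int_J|f'''|\le64\vartheta$, so $f''(\frac12)\le O(1)\vartheta$.

If $F$ is 2-regular, then $|f''''|\le6f''/\min(t,1-t)^2$, so $\int_J|f''''|\le768\vartheta$. Together with the bound on $\int_Jf''$, this bounds $f''(\frac12)$ and $|f'''(\frac12)|$ by $O(1)\vartheta$. On $(0,\frac12]$,
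$$(t^{-4}g')'=t^{-2}f''''-6t^{-4}f''\le0,$$
so $g'(t)\ge16t^4g'(\frac12)$. This proves (3.4) in both cases.

By (3.4), $g(\sigma)\ge g(t)-O(1)\vartheta\sigma^5$ for $t\le\sigma\le\frac12$. In particular $g(t)\le O(1)\vartheta$, and
$$-f'(t)=\int_t^{1/2}\frac{g(\sigma)}{\sigma^2}\,d\sigma-f'(\tfrac12)\ge\frac{1-2t}{t}\,g(t)-O(1)\vartheta .$$
The left-hand side of (3.3) is therefore
$$\frac{1-t}{t}\,g(t)+(1-2t)f'(t)\le(3-4t)g(t)+O(1)\vartheta\le O(1)\vartheta.$$

For the last assertion, take $F(x,u)=\Phi(Ax+Bu+b)$ and project out $u$. ∎

**3.3. Weights and tangent cones.** Let $\varphi$ be a depth function of degree $\nu$ on $C$, and let $h\in\partial C$. By (3.1), the slopes of the convex function $\zeta\mapsto\varphi(x+e^\zeta h)$ lie in $[0,\nu]$. We call their limit $w$, as $\zeta\to\infty$, the *weight* of $h$. It does not depend on $x\in C$, since $\varphi(x+th)-\varphi(x'+th)$ is bounded in $t\geq 0$ by (3.1). Thus

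$$\varphi(x+th)=(w+o(1))\ln t\qquad(t\to\infty),\tag{3.5}$$

$$\varphi(z+t'h)-\varphi(z+th)\le w\ln(t'/t)\qquad(0<t<t').\tag{3.6}$$

Inequality (3.6) holds for $z\in C$ by convexity. By continuity it holds also for $z\in\operatorname{cl}C$, provided that $z+th\in C$. If $-h\notin\operatorname{cl}C$, then some $s\in C^*$ is positive at $h$, and (D2) gives $w\ge1$.

The *tangent cone* $C_h=C+\mathbf Rh$ is the increasing union of the sets $C-th$. Its dual is $C^*\cap h^\perp\ne\{0\}$. The next construction imitates the localization of a hyperbolic polynomial [1].

**Lemma 3.3.** *The cone $C_h$ has a depth function of degree $\nu-w$, invariant under translation along $h$.*

*Proof.* Fix $e\in C$ and put $\varphi_t(y)=\varphi(y+th)-\varphi(e+th)$. By (3.2), on every compact subset of $C_h$ these functions are bounded and equicontinuous for large $t$. So along some sequence $t\to\infty$ they converge locally uniformly to a function $\bar\varphi$.

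By monotonicity and (3.6), $\bar\varphi$ is invariant along $h$. For $y\in C$,
$$\varphi_t(\lambda y)-\varphi_t(y)=\nu\ln\lambda+\varphi(y+\lambda^{-1}th)-\varphi(y+th)\to(\nu-w)\ln\lambda .$$
For points and directions in $C$, every $\varphi_t$ satisfies (D3), and satisfies (D2) for $s\in C^*\cap h^\perp$. Every element of $C_h$ differs from an element of $C$ by a multiple of $h$. So $\bar\varphi$ satisfies (D1)–(D3) for points and directions in $C_h$, and by continuity for directions in $\operatorname{cl}C_h$. ∎

## 4. How fast the tangent cone is approached

**Proposition 4.1.** *Let $C$ have a depth function of degree $\nu$, let $e\in C$ and $h\in\partial C$, and put*
$$\gamma=\frac1{2\nu\ln(6\nu)}.$$
*There is $c>0$ such that*
$$y+ct^{-\gamma}e+th\in\operatorname{cl}C\qquad\forall\,\big(t\ge1,\ y\in\operatorname{cl}C_h,\ \|y\|\le1\big).$$

The proof follows a staircase along the boundary of $C$. A step in the direction $h$ gains no more depth than the weight allows. Each return towards the boundary loses, on average, a fixed amount. The accumulated loss forces the stairs to shrink geometrically.

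*Proof.* Rescale $e$ so that $\frac12e\pm y\in C$ whenever $\|y\|\le1$. Fix $y\in\operatorname{cl}C_h$ with $\|y\|\le1$, and put
$$\delta(t)=\inf\{a:\ y+ae+th\in C\}.$$
This function is convex and nonincreasing, and $\delta\le\frac12$. Testing with a nonzero $s\in C^*\cap h^\perp$ shows $\delta\ge-\frac12$. Since $y+ae\in C_h$ for every $a>0$, we have $\lim_{t\to\infty}\delta(t)\le0$.

Let $\Lambda=6\nu$ and
$$z_k=y+\delta(\Lambda^k)e+\Lambda^kh\in\partial C,\qquad \Delta_k=\delta(\Lambda^k)-\delta(\Lambda^{k+1})\in[0,1].$$
For $z\in\partial C$ and $0<a\le a'$ we have

$$\ln(a'/a)\le\varphi(z+a'e)-\varphi(z+ae)\le\nu\ln(a'/a).\tag{4.1}$$

The left inequality is (D2) with $s$ vanishing at $z$. The right one is (3.1).

Suppose that $\Delta_n>0$. A convex nonincreasing function which is constant on an interval stays constant afterwards, so $\Delta_0,\dots,\Delta_n$ are all positive. Consider the points of $C$
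$$x_k=z_k+(\Lambda^{k+1}-\Lambda^k)h=z_{k+1}+\Delta_ke\qquad(k\le n),$$
$$x_k'=z_k+(\Lambda^{k+2}-\Lambda^k)h=z_{k+2}+(\Delta_k+\Delta_{k+1})e\qquad(k<n).$$
By (3.6),
$$\varphi(x_k')\le\varphi(x_k)+w\ln(\Lambda+1).$$
By (4.1) and the inequality $1+r\ge2\sqrt r$,
$$\varphi(x_{k+1})\le\varphi(x_k')-\ln\Big(1+\frac{\Delta_k}{\Delta_{k+1}}\Big)\le\varphi(x_k')-\ln2+\frac12\ln\frac{\Delta_{k+1}}{\Delta_k}.$$
Summing over $k<n$ gives

$$\varphi(x_n)\le\varphi(x_0)+n\big[w\ln(\Lambda+1)-\ln2\big]+\frac12\ln\frac{\Delta_n}{\Delta_0}.\tag{4.2}$$

To bound the end terms, note that $z_1+e\preceq2e+\Lambda h$ and $z_{n+1}+2e\succeq e+\Lambda^{n+1}h$. Hence (4.1) yields
$$\varphi(x_0)\le\varphi(2e+\Lambda h)+\ln\Delta_0,\qquad \varphi(x_n)\ge\varphi(e+\Lambda^{n+1}h)+\nu\ln(\Delta_n/2).$$
Substitute these into (4.2), and use $\Delta_0,\Delta_n\le1$ and (3.5):
$$\begin{aligned}\nu\ln(\Delta_n/2)&\le\varphi(2e+\Lambda h)-\varphi(e+\Lambda^{n+1}h)+n\big[w\ln(\Lambda+1)-\ln2\big]\\&=n\big[w\ln(1+1/\Lambda)-\ln2+o(1)\big].\end{aligned}$$
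The term $o(1)$ does not depend on $y$. Moreover, $w\ln(1+1/\Lambda)\le\frac16$ and $\ln2-\frac16>\frac12$. So there is $n_0$, independent of $y$, such that
$$\Delta_n\le2\exp\{-n/(2\nu)\}=2\Lambda^{-\gamma n}\qquad(n\ge n_0).$$
This bound is trivial when $\Delta_n=0$. Since $\delta(\Lambda^n)\le\sum_{k\ge n}\Delta_k$ and $\delta$ is nonincreasing, we get $\delta(t)\le ct^{-\gamma}$ for all $t\ge1$, with $c$ independent of $y$. ∎

## 5. Two properties of shadows

**5.1. Approximate solutions of polynomial size.** Put
$$N(\nu)=\big(1+2\nu\ln(6\nu)\big)^{\nu-1}-1 .$$

**Theorem 5.1.** *Let $C$ be a $\nu$-shadow and $P$ a linear map. There is $c>0$ such that, for every $y\in\operatorname{cl}(PC)$ with $\|y\|\le1$ and every $\epsilon\in(0,1]$, some $x\in\operatorname{cl}C$ satisfies*
$$\|Px-y\|\le\epsilon,\qquad\|x\|\le c\,\epsilon^{-N(\nu)}.$$

*Proof.* Composing $P$ with the map which defines the shadow, and using that $N$ is increasing, we may assume that $C$ itself has a depth function of degree $\nu$. We use induction on $\lfloor\nu\rfloor$. Let $L=\operatorname{cl}C\cap\operatorname{Ker}P$.

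(i) *$L$ is a subspace.* Then $\operatorname{cl}C=L+(\operatorname{cl}C\cap L^\perp)$. By compactness, $\|x\|\le c\|Px\|$ on $\operatorname{cl}C\cap L^\perp$. So $P(\operatorname{cl}C)$ is closed, and exact solutions of bounded norm exist.

(ii) *$L$ contains a point $h\in C$.* Take a preimage of $y$ of bounded norm and add a fixed large multiple of $h$. Again the solution is exact and bounded.

(iii) *Neither (i) nor (ii) holds.* Then there is $h\in L\cap\partial C$ with $-h\notin\operatorname{cl}C$. Its weight $w$ is at least 1. By Lemma 3.3, $C_h$ has a depth function of degree $\nu-w$, and this degree is at least 1. In particular, this case cannot occur when $\nu<2$, which starts the induction.

Since $PC_h=PC$, the induction hypothesis provides $x'\in\operatorname{cl}C_h$ with
$$\|Px'-y\|\le\epsilon/2,\qquad\|x'\|\le\rho:=c_1\epsilon^{-N'},$$
where $N'=N(\nu-w)$ and $c_1\ge1$. By Proposition 4.1, for $t\ge1$,
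$$x=x'+\rho c_2t^{-\gamma}e+\rho th\in\operatorname{cl}C .$$
Choose $t=(c_3\rho/\epsilon)^{1/\gamma}$ with $c_3=1+2c_2\|Pe\|$. As $Ph=0$, we get $\|Px-y\|\le\epsilon$. Also $\|x\|\le c_4\rho t\le c_5\epsilon^{-M}$, where
$$M+1=(N'+1)(1+1/\gamma)\le(1+1/\gamma)^{\nu-w}\le N(\nu)+1 .$$
None of the constants $c_i$ depends on $y$ or $\epsilon$. ∎

**5.2. Passing to the limit.** To treat flat boundary points we magnify them, rescaling the representation as in Benzécri's compactness theorem [3].

**Lemma 5.2.** *Let $G_k=\Pi_kC_k$, where the $\Pi_k$ are linear and the cones $C_k$ have bounded dimensions and depth functions of degree at most $\nu$. Let $G$ be a cone without lines. Suppose that every point of $G$ lies in $G_k$ for large $k$, and every point outside $\operatorname{cl}G$ lies outside $G_k$ for large $k$. Then $G$ is a $\nu$-shadow.*

*Proof.* By convexity, the hypothesis implies $\operatorname{cl}G_k\to\operatorname{cl}G$ in the sense of set convergence [15]. Fix $g\in G$. For large $k$ the maps $\Pi_k$ are onto. The sets $G_k\cap(2g-G_k)$ are then also uniformly bounded, since $G$ has no lines.

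*Bounded fibres.* Suppose that $0\ne h\in\operatorname{cl}C_k\cap\operatorname{Ker}\Pi_k$. Then $h\in\partial C_k$, as $G_k$ is not the whole space. By Lemma 3.3 we may replace $C_k$ with $(C_k)_h/\mathbf Rh$, keeping the image and not increasing the degree. After finitely many such steps, $\operatorname{cl}C_k\cap\operatorname{Ker}\Pi_k=\{0\}$. Now the fibres of $\Pi_k$ in $C_k$ are bounded, and $C_k$ has no lines. Passing to a subsequence, assume that all $C_k$ have dimension $d$.

*Normalization.* Let $x_k$ be the centroid of the fibre over $g$. By the classical bound on the asymmetry of a convex body about its centroid,

$$v\preceq(d+1)x_k\qquad\forall\,(v\in C_k,\ \Pi_kv=g).\tag{5.1}$$

By John's theorem, choose coordinates in which $\{v:x_k\pm v\in\operatorname{cl}C_k\}$ contains the unit ball and lies in the ball of radius $\sqrt d$. Then the $\Pi_k$ are uniformly bounded, and $0\preceq v\preceq x_k$ implies $\|v\|\le\sqrt d$.

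*The limit.* Along a subsequence, $x_k$ converges, $\Pi_k\to\Pi$, and $\operatorname{cl}C_k\to\operatorname{cl}C$ for a cone $C$. By (3.2) we may also assume that the depth functions, normalized to vanish at $x_k$, converge locally uniformly on $C$. The limit is a depth function of degree at most $\nu$. For (D2) we use here that dual cones converge together with the cones [15].

Clearly $\Pi C\subset\operatorname{cl}G$. Given $g'\in G$, choose $\eta>0$ such that $g'-\eta g$ and $g-\eta g'$ lie in $G$. For large $k$, these points have preimages $v_k',v_k''\in C_k$. The point $v_k=v_k'+\eta x_k$ is mapped to $g'$, and the ball of radius $\eta$ about it lies in $C_k$. By (5.1),
$$\eta v_k\preceq\eta v_k+v_k''\preceq(d+1)x_k .$$
So the $v_k$ are bounded. Any limit point lies in $C$ and is mapped to $g'$.

Thus $G\subset\Pi C\subset\operatorname{cl}G$. In particular $\Pi$ is onto, so $\Pi C$ is open and equals $G$. ∎

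## 6. Lower bounds

**Theorem 6.1.** *None of the following sets has an LS-representation:*

(i) $\{(y,s):s>e^y\}$;

(ii) $\{(y,s):y>0,\ s>y\ln y\}$, *or its bounded part where $y<1$ and $s<1$;*

(iii) $\{(y_1,y_2):e^{y_1}+e^{y_2}<1\}$.

*Proof.* By Proposition 3.2, it suffices to show that the corresponding cone $G=\operatorname{cone}(Q)$ is not a $\nu$-shadow for any $\nu$. Let $\epsilon\le\frac12$.

(i): Here $G=\{\tau>0,\ s>\tau e^{y/\tau}\}$. For $P(y,s,\tau)=(y,\tau)$ we have $(1,0)\in\operatorname{cl}(PG)$. A point of $\operatorname{cl}G$ whose image is within $\epsilon$ of $(1,0)$ has $y\ge\frac12$, and hence $0<\tau\le\epsilon$. Therefore
$$s\ge\tau e^{1/(2\tau)}\ge\epsilon\, e^{1/(2\epsilon)}.$$
As $\epsilon\to0$, this contradicts Theorem 5.1.

(ii): On $G$ we have $s>y\ln(y/\tau)$. For $P(y,s,\tau)=(y,s)$, both versions of the set give $(0,-1)\in\operatorname{cl}(PG)$. A point of $\operatorname{cl}G$ whose image is within $\epsilon$ of $(0,-1)$ has $s\le-\frac12$ and $0<y\le\epsilon$. So $\tau\ge\epsilon\, e^{1/(2\epsilon)}$, and the same contradiction follows.

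(iii): The affine substitution $y_1=y-k$, $y_2=-e^{-k}s$ turns the constraint into
$$e^y<e^k\big(1-\exp\{-e^{-k}s\}\big).$$
The right-hand side tends to $s$ as $k\to\infty$. If $G$ were a shadow, Lemma 5.2 would make the cone in (i) a shadow. ∎

**Theorem 6.2.** *Let $p,q>1$, $1/p+1/q=1$ and $\bar p=\max(p,q)\ge16$. Every LS-representation of $\{|y_1|^p+|y_2|^p<1\}$ or of $\{s>|y|^p\}$ has*
$$\vartheta\ge\Omega(1)\frac{\ln\bar p}{\ln\ln\bar p}.$$

*Proof.* Under the substitution $y_1=y/k$, $y_2=1-s/(pk^p)$, the first set tends to the second as $k\to\infty$. By Proposition 3.2 and Lemma 5.2, in either case
$$G=\{(y,s,\tau):\ s,\tau>0,\ |y|<s^{1/p}\tau^{1/q}\}$$
is a $\nu$-shadow with $\nu=\kappa\vartheta$.

Apply Theorem 5.1 with $P(y,s,\tau)=(y,\tau)$ and target $(1,0)$. The conditions $y\ge\frac12$, $\tau\le\epsilon$ force $s\ge2^{-p}\epsilon^{-(p-1)}$. Hence $p-1\le N(\nu)$. Exchanging $s$ and $\tau$ gives $q-1\le N(\nu)$. Thus
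$$\ln\bar p\le(\nu-1)\ln\big(1+2\nu\ln(6\nu)\big)\le O(1)\,\nu\ln(2\nu),$$
and the claim follows. ∎

*Remark 6.1.* For $p=2^k$, the usual towers of constraints $u_{j+1}>u_j^2$ [2] represent the disc with $\vartheta=2k+1$. Their barriers are restrictions of the Lorentz barrier, so they are both 2-regular and 2-normal. For such $p$, Theorem 6.2 is sharp up to the factor $\ln\ln p$.

## 7. Sharpness, applications and extensions

**7.1. The constant 2 can be approached.**

**Proposition 7.1.** *For every integer $m\ge1$, the functions $\Phi_m$ and $G_m$ in (1.2) are $(m+1)$-s.c.b.'s. Both are $(2+7/\sqrt m)$-regular and $(2+5/\sqrt m)$-normal.*

The computation is in Appendix A. The barrier $\Phi_m$ still fits the framework of [10], since its Legendre transformation is explicit:
$$(\Phi_m)_*(\eta,\sigma)=(\eta+m)\ln\frac{\eta+m}{-\sigma}-\ln\eta-\eta-m-1\qquad(\eta>0>\sigma).$$

**7.2. Bounded ranges.**

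**Proposition 7.2.** *For $R\ge2$, the set $Q_R=\{|y|<R,\ s>e^y\}$ has a representation with a 2-regular barrier in which $\vartheta+\dim u\le O(1)\ln R$. The least value of $\vartheta+\dim u$ over all LS-representations of $Q_R$ tends to infinity with $R$.*

*Proof.* The second assertion follows from Proposition 3.2, Lemma 5.2 and the proof of Theorem 6.1(i).

For the first, take a smooth convex function $\eta$ of superlinear growth, with $\eta=0$ on $(-\infty,3]$ and $\eta''>0$ elsewhere. The function
$$\psi(y,s)=1-\exp\{e^y+\eta(-y)+\eta(s)-s\}$$
has negative definite Hessian. The set $D=\{\psi>0\}$ is bounded, and its lower boundary over $|y|<1$ is $s=e^y$.

Parametrize a chord of $D$ by arc length $t\in(0,L)$, and write $\psi=t(L-t)\omega(t)$ on it. By the integral formula for divided differences, $\omega$ is an average of $-\psi''/2$. So $\omega$ is bounded away from zero, and it is bounded together with its first four derivatives, uniformly over all chords.

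On the chord, the function $F(x)=-\ln\psi(x)+M\|x\|^2$ equals
$$-\ln t-\ln(L-t)+r(t).$$
Here $r'''$ and $r''''$ are bounded independently of $M$, while $r''\ge M$ for large $M$. Also $\pi\ge2/\operatorname{diam}D$ for unit directions. So for a large fixed $M$ and some $\vartheta_0$,
$$|r'''|\le2(r'')^{3/2},\qquad|r''''|\le6\pi^2r'',\qquad(r')^2\le\vartheta_0r''.$$
The two logarithms satisfy the same inequalities with $\vartheta_0=1$. Hence $F$ is a 2-regular $(\vartheta_0+2)$-s.c.b.

With $k=\lceil\log_2R\rceil$, represent $Q_R$ by
$$|y|<R,\qquad(2^{-k}y,u_0)\in D,\qquad u_{j+1}>u_j^2\ \ (0\le j<k),$$
where $u_k$ stands for $s$. ∎

**7.3. Dual cones.** Here $K$ is a closed pointed cone with nonempty interior. A primal-dual method can use property (b) on either side. Exchanging the sides does not help.

**Corollary 7.3.** *If $K$ or $K^*$ has a logarithmically homogeneous s.c.b. with property (b), then $\{s>e^y\}$ has no representation (1.1) with $\operatorname{Dom}\Phi=\operatorname{int}K$.*

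*Proof.* For $K$, this is Theorem 6.1. Suppose that $K^*$ has the barrier and that a representation exists. Homogenizing it, write the exponential cone as
$$G=\Pi\{\xi:\mathcal A\xi\in\operatorname{int}\tilde K\},\qquad\tilde K=K\times\mathbf R_+.$$
By conic duality, $G^*=\{v:\Pi^*v\in\mathcal A^*\tilde K^*\}$. Fix $g\in G$ and $\sigma_0\in\operatorname{int}\tilde K^*$, and consider the relatively open cones
$$C_k=\big\{(v,\sigma):\ \sigma\in\operatorname{int}\tilde K^*,\ \ \langle v,g\rangle>0,\ \ \mathcal A^*\sigma=\Pi^*v+k^{-1}\langle v,g\rangle\mathcal A^*\sigma_0\big\}.$$
By SC.III and Remark 3.1, they have depth functions of a common degree.

The projection of $C_k$ onto the $v$-space contains $G^*\setminus\{0\}$. Conversely, let $v$ lie in infinitely many of these projections. Pairing the equation with a feasible $\xi$ and letting $k\to\infty$ gives $\langle v,\Pi\xi\rangle\ge0$, so $v\in G^*$. By Lemma 5.2, $\operatorname{int}G^*$ is a shadow. But the exponential cone is linearly isomorphic to its dual, and it is not a shadow. ∎

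Theorem 5.1 also gives an error bound of Sturm's type, with an exponent free of the dimension.

**Corollary 7.4.** *Let $K$ have a $\vartheta$-logarithmically homogeneous s.c.b. with property (b), and let $L$ be a subspace. There is $c>0$ such that*
$$\operatorname{dist}(v,K^*\cap L)\le c\,\operatorname{dist}(v,K^*)^{1/(N(\vartheta)+1)}\qquad\forall\,(v\in L,\ \|v\|\le1).$$

*Proof.* Let $P$ be the orthoprojector onto $L$. The dual of $K^*\cap L$ within $L$ is $\operatorname{cl}(PK)$. So the left-hand side equals $-\langle v,y\rangle$ for some $y\in\operatorname{cl}(PK)$ with $\|y\|\le1$.

Let $\rho=\operatorname{dist}(v,K^*)$; we may assume $\rho>0$. For the point $x\in K$ given by Remark 3.1 and Theorem 5.1,
$$-\langle v,y\rangle\le\epsilon-\langle v,x\rangle\le\epsilon+c\rho\,\epsilon^{-N(\vartheta)}.$$
Take $\epsilon=\rho^{1/(N(\vartheta)+1)}$. ∎

**7.4. Open questions.** Three quantitative questions remain. We do not know whether the factor $\ln\ln p$ in Theorem 6.2 can be removed. Proposition 7.2 gives no rate in its lower bound. Finally, we have no lower bound on the parameter of a $(2+\epsilon)$-regular representation to set against Proposition 7.1.

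## Appendix A. Proof of Proposition 7.1

For $m=1$ both functions are 2-s.c.b.'s [11, Section 5.3], and each further logarithm adds 1 to the parameter.

Write the barrier as $F=-\ln\psi-m\ln z$, where $(\psi,z)$ is $(\ln s-y,\,s)$ or $(s-y\ln y,\,y)$. Put $\mu=1/\psi$ or $\mu=y/\psi$, respectively. For a direction $h$ with $\pi_x(h)=1$, let
$$a=D\psi[h]/\psi,\qquad u=h_z/z,\qquad v=\mu u^2 .$$
Then $\psi(x+th)/\psi(x)=1+at-\mu\chi(tu)$, where $\chi(\xi)$ is $\xi-\ln(1+\xi)$ or $(1+\xi)\ln(1+\xi)-\xi$. In both cases
$$\chi(\xi)=\tfrac12\xi^2-\tfrac{c_3}3\xi^3+\tfrac{c_4}4\xi^4+\cdots,\qquad 0<c_3,c_4\le1,$$
and $\chi(\xi)\ge\frac12\xi^2-\frac13|\xi|^3$ for $|\xi|<1$.

Put $v'=(1-\frac23|u|)v$. Feasibility of $x+th$ for $|t|<1$ gives

$$|u|\le1,\qquad 0\le v'\le2(1-|a|),\qquad v\le3v'\le6.\tag{A.1}$$

*Regularity.* Expanding the logarithm, we find that along $h$
$$D^2F=a^2+v+mu^2,$$
$$D^4F=6a^4+12a^2v+3v^2+8c_3avu+6c_4vu^2+6mu^4 .$$
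The function $E(r)=a^4-a^2+(2a^2-1)r+r^2/2$ is convex. It satisfies $E(0)\le0$ and
$$E\big(2(1-|a|)\big)=-|a|(1-|a|)^2(2-|a|)\le0 .$$
So $E(v')\le0$, and by (A.1)
$$E(v)\le(v-v')\big(2a^2-1+4(1-|a|)\big)\le2v|u| .$$
It follows that
$$-8v|u|\le D^4F\le6D^2F+26v|u| .$$
Since $v|u|\le\sqrt{6v}\,|u|\le\sqrt6\,D^2F/(2\sqrt m)$, we obtain $|D^4F|\le(6+32/\sqrt m)D^2F$. The factor is at most $\alpha(\alpha+1)$ for $\alpha=2+7/\sqrt m$.

*Normality.* Let $\bar h$ be any direction, with corresponding quantities $\bar a,\bar u$. Put $\omega=\sqrt\mu\,u$ and $\xi=\sqrt\mu\,\bar u$. Then
$$D^2F[\bar h,\bar h]=\bar a^2+\xi^2+m\bar u^2,$$
$$-D^3F[h,\bar h,\bar h]=2a\bar a^2+2\omega\bar a\xi+a\xi^2+2c_3\omega\xi\bar u+2mu\bar u^2 .$$
For $\omega'=\omega\sqrt{1-\frac23|u|}$ we have $(\omega')^2=v'\le(2-2|a|)(2-|a|)$. Hence
$$|2a\bar a^2+2\omega'\bar a\xi+a\xi^2|\le2(\bar a^2+\xi^2).$$
Also $|2mu\bar u^2|\le 2m\bar u^2$. Since $|\omega-\omega'|\le\frac23|\omega u|$ and $u\xi=\omega\bar u$, the remaining terms are bounded by
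$$8|\bar a\bar u|+2\sqrt6\,|\xi\bar u|\le\frac5{\sqrt m}\,D^2F[\bar h,\bar h].$$
By homogeneity in $h$, we conclude that $|D^3F[h,\bar h,\bar h]|\le\beta\,\pi_x(h)\,D^2F[\bar h,\bar h]$ for all $h$, with $\beta=2+5/\sqrt m$. Integrating along a segment, and using $\pi_{x+th}(h)\le\pi_x(h)/(1-t\pi_x(h))$, gives $\beta$-normality. ∎
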